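# Linear Quadratic Synchronization in Real Time: An Isoperimetric Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed algorithms for linear quadratic synchronization with a free synchronization state usually finish communicating before the first input is applied. This paper determines how much is lost when the cost accumulates while information travels, at one edge per time step. The horizon is infinite and messages have unlimited size. The agents are noise-free, stabilizable and detectable, and their state weights have a common kernel. The loss is measured by the best worst-case ratio $\Gamma$ to the centralized optimum, over all linear and nonlinear protocols. If the agents have no common nonzero rest state, then $\Gamma=1$. For identical agents that have one, an exact geometric formula for $\Gamma$ is derived on every connected undirected graph. It gives $\theta r/9\le\Gamma-1\le C\theta r\sqrt{\log V}$. Here $\theta$ is a Riccati constant of one agent, $r$ is the number of hops in which every set of at most half the nodes grows by one half, and $V$ is the largest size of a ball of radius $r$. The factor $\sqrt{\log V}$ is unnecessary on graphs that exclude a fixed minor, but is shown to be unavoidable in general. For heterogeneous agents, $\Gamma$ is determined up to a factor that does not depend on the graph.

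**Index Terms:** Synchronization; Distributed Control; Competitive Ratio; Vertex Expansion.

## I. Introduction

In many synchronization tasks the common final state is not prescribed, and can be chosen to make the transient cheap [1]–[3]. Wang, Duan, Wang and Chen [1] charge each agent for its input energy and for its accumulated squared distance from a free synchronization state. They minimize the total cost by a distributed alternating direction method of multipliers. A recent predictive scheme adds constraints and repeats a similar optimization at each update time [3]. In both designs, the negotiation among the agents takes no plant time. The optimal value in [1] is therefore the same on a path as on a complete graph. It is natural to ask what becomes of this value when the agents must move while they negotiate, and which property of the graph decides the answer.

Optimal control with delayed information has been studied for several architectures. Optimal $H_2$ controllers and their costs are obtained in [4], [5], and the effect of latency on noisy consensus is analyzed in [6]. Competitive ratios are used in [7] to measure the effect of limited model information. For static teams with quadratic cost, linear decisions are optimal in the Gaussian setting [8] and in a minimax setting [9]. These works do not relate the worst-case synchronization cost to the geometry of a general graph.

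For the related task of distributed averaging, two kinds of estimates are available. Exact averaging takes at least as many rounds as the diameter [10]. Approximate averaging can be accelerated by optimizing the weights [11] and by Chebyshev polynomials, which are optimal in order on worst-case graphs [12]. The best spectral gap of nonnegative weights is tied to vertex expansion by the Cheeger inequalities of [13], [14], whose logarithmic dependence on the degree is tight [14]. In coarse geometry, expansion decides whether the averaging projection of a bounded-degree graph sequence is a limit of operators of finite propagation [15], and quantitative approximation results appear in [16]. However, neither the diameter nor the spectral gap bounds the cost of an arbitrary protocol on a given graph from below. Section V gives trees on which both overestimate it by an unbounded factor.

This paper treats all protocols on each given graph, under the assumptions listed in the abstract. There are three contributions.

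1. The dynamics and the topology are separated exactly. Without a common nonzero rest state, communication is unnecessary. With one, identical agents enter the optimal ratio through a single number $\theta$, and the graph enters through an extremal problem on affine hulls of balls. Heterogeneous agents obey the same formula up to a graph-independent factor.
2. For identical agents with a nonzero rest state, the relative excess cost is of order $\theta r$ up to a factor $\sqrt{\log V}$, and exactly of order $\theta r$ on graphs that exclude a fixed minor. On every graph, repeated use of one symmetric matrix, whose entries may be negative, is optimal up to an absolute constant.
3. Graphs are constructed on which no protocol avoids the factor $\sqrt{\log V}$. In particular, graphs with uniformly positive vertex expansion can have an arbitrarily large optimal ratio, even for nonlinear protocols that know the whole graph.

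Section II formulates the problem, and Section III gives the exact formula. The isoperimetric bounds and the protocol are developed in Section IV. Examples and conclusions follow in Sections V and VI, and two longer proofs are placed in the appendices.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_Q^2=x^TQx$, $\mathbf 1$ is the all-ones vector and $\Pi=\mathbf 1\mathbf 1^T/N$. A bar denotes an average over the agents, and $\mathcal T_m$ is the Chebyshev polynomial of degree $m$. The letters $c$ and $C$ denote positive absolute constants.

## II. Preliminaries and Problem Formulation

There are $N\ge2$ agents
$$x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad x_i(k)\in\mathbb R^n,\tag{1}$$
placed at the nodes of a connected undirected graph $\mathcal G$ with hop distance $d$ and diameter $D$. For a node set $S$, let $S^k$ be the set of nodes within distance $k$ of $S$, and put $\mathcal B_i(k)=\{i\}^k$. A matrix $W$ has *range* $t$ if $W_{ij}=0$ whenever $d(i,j)>t$. Ranges add under multiplication.

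The cost is that of [1], taken over an infinite horizon:
$$J(U,z)=\sum_{i=1}^N\sum_{k=0}^\infty\Big(\|x_i(k)-z\|_{Q_i}^2+\|u_i(k)\|_{R_i}^2\Big),\qquad J^\star=\inf_{U,z}J(U,z).\tag{2}$$
Here $U$ collects all the inputs and $z\in\mathbb R^n$ is the synchronization state.

**Assumption 1.** For every $i$, $Q_i\ge0$, $R_i>0$, $(A_i,B_i)$ is stabilizable and $(A_i,Q_i)$ is detectable. All the $Q_i$ have the same kernel.

A *real-time protocol* specifies each $u_i(k)$ as a Borel function of the initial states $x_j(0)$, $j\in\mathcal B_i(k)$. These functions may depend on the graph and on all the models. For $\gamma\ge1$, the protocol is *$\gamma$-competitive* if $\inf_zJ(U,z)\le\gamma J^\star$ for every initial state.

**Problem 1.** Determine the *price of real-time synchronization* $\Gamma$, the infimum of all $\gamma$ for which a $\gamma$-competitive real-time protocol exists.

**Remark 1.** A finite cost forces $Q_i(x_i(k)-z)\to0$. Assumption 1 thus covers state synchronization and the synchronization of a common output. Every deterministic scheme with one exchange per step is a real-time protocol, whatever its memory and message size. As in [1], the protocol may choose its synchronization state, which need not be the centralized one.

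## III. An Exact Formula for the Price

Define the space of *common rest states*
$$\mathcal Z=\{z\perp\ker Q_1:\ \text{for each }i\text{ there is }\xi_i\text{ with }A_i\xi_i=\xi_i,\ Q_i\xi_i=Q_iz\}.$$
By detectability $\xi_i$ is unique, so $\xi_i=T_iz$ for a linear map $T_i$. Let $P_i\ge Q_i$ be the stabilizing solution of the Riccati equation of agent $i$. Put $H_i=R_i+B_i^TP_iB_i$ and $K_i=H_i^{-1}B_i^TP_iA_i$. On $\mathcal Z$, the quadratic forms
$$p_i(z)=\|T_iz\|_{P_i}^2,\qquad q_i(z)=\|z\|_{Q_i}^2$$
are positive definite and satisfy $q_i\le p_i$.

Problem 1 will be reduced to the following agreement problem. Agent $i$ holds a value $a_i\in\mathcal Z$. A *rule* specifies guesses $y_i(k)\in\mathcal Z$ as Borel functions of the $a_j$ with $j\in\mathcal B_i(k)$. Put
$$F(a,y,z)=\sum_ip_i(a_i-z)+\sum_i\sum_{k\ge0}q_i(y_i(k)-z),\qquad F^\star(a)=\min_{z\in\mathcal Z}\sum_ip_i(a_i-z).\tag{3}$$
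The rule is $\gamma$-competitive if $\inf_{z\in\mathcal Z}F(a,y,z)\le\gamma F^\star(a)$ for all $a$.

**Lemma 1.** Under Assumption 1, a $\gamma$-competitive protocol exists if and only if a $\gamma$-competitive rule exists. A rule is implemented by
$$a_i=\arg\min_{z\in\mathcal Z}\|x_i(0)-T_iz\|_{P_i}^2,\qquad u_i(k)=-K_i\big(x_i(k)-T_iy_i(k)\big).\tag{4}$$

*Proof.* It suffices to consider $z\perp\ker Q_1$. Suppose that $J(U,z)<\infty$, and choose $L_i$ with $A_i-L_iQ_i$ Schur stable. Then
$$x_i(k+1)=(A_i-L_iQ_i)x_i(k)+L_iQ_iz+o(1),$$
so $x_i(k)$ has a limit $\xi_i$. It satisfies $A_i\xi_i=\xi_i$ and $Q_i\xi_i=Q_iz$. Hence $z\in\mathcal Z$.

The Riccati equation gives, for all $e$ and $u$,
$$\|e\|_{Q_i}^2+\|u\|_{R_i}^2=\|e\|_{P_i}^2-\|A_ie+B_iu\|_{P_i}^2+\|u+K_ie\|_{H_i}^2.\tag{5}$$
For $z\in\mathcal Z$, the choice $e=T_iz$, $u=0$ shows that $\|K_iT_iz\|_{H_i}^2=q_i(z)$. Moreover, $e_i=x_i-T_iz$ obeys (1), and summing (5) yields
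$$J(U,z)=\sum_i\Big(\|e_i(0)\|_{P_i}^2+\sum_{k\ge0}\|u_i(k)+K_ie_i(k)\|_{H_i}^2\Big).\tag{6}$$
The boundary term vanishes whenever either side is finite. For the left side this was shown above, and for the right side it follows from the stability of $A_i-B_iK_i$.

Now decompose
$$x_i(0)=T_ia_i+b_i,\qquad u_i(k)+K_ix_i(k)=K_iT_iy_i(k)+v_i(k),$$
where $b_i$ is $P_i$-orthogonal to $T_i\mathcal Z$ and $v_i(k)$ is $H_i$-orthogonal to $K_iT_i\mathcal Z$. Then (6) becomes
$$J(U,z)=F(a,y,z)+\sum_i\|b_i\|_{P_i}^2+\sum_{i,k}\|v_i(k)\|_{H_i}^2,$$
and therefore $J^\star=F^\star(a)+\sum_i\|b_i\|_{P_i}^2$. A $\gamma$-competitive protocol, restricted to initial states with $b=0$, defines a $\gamma$-competitive rule. Conversely, (4) has $v=0$, and it preserves the ratio because $\gamma\ge1$. ∎

The agreement problem has a geometric solution. Place the nodes at points $X_1,\dots,X_N$ of a finite-dimensional Euclidean space, not all equal. Let $\mathcal A_i(k)$ be the affine hull of $\{X_j:j\in\mathcal B_i(k)\}$. For $0<\theta\le1$, define
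$$\gamma_\theta(\mathcal G)=\sup_X\ \frac{\displaystyle\min_\zeta\Big\{\sum_i\|X_i-\zeta\|^2+\theta\sum_{k\ge0}\sum_i\operatorname{dist}^2\big(\zeta,\mathcal A_i(k)\big)\Big\}}{\displaystyle\sum_i\|X_i-\bar X\|^2}.\tag{7}$$
Projecting $\zeta$ onto the affine hull of all the points increases no term and removes those with $k\ge D$. The sum may therefore be cut at $k=D-1$. The terms with $k=0$ and the choice $\zeta=\bar X$ give, respectively,
$$1+\theta\le\gamma_\theta(\mathcal G)\le1+\theta D.\tag{8}$$
The next theorem is proved in Appendix A.

**Theorem 1.** Let Assumption 1 hold.

(a) If $\mathcal Z=\{0\}$, then $\Gamma=1$, and $u_i=-K_ix_i$ is optimal.

(b) If $\mathcal Z\ne\{0\}$ and the agents have identical dynamics and weights, then
$$\Gamma=\gamma_\theta(\mathcal G),\qquad\theta=\max_{0\ne z\in\mathcal Z}\frac{q_1(z)}{p_1(z)}.$$
The infimum over linear protocols has the same value.

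(c) If $\mathcal Z\neq\{0\}$ and $q_0\le q_i\le p_i\le\kappa q_0$ for all $i$ and some positive definite form $q_0$, then $\gamma_1(\mathcal G)/\kappa\le\Gamma\le\kappa\gamma_1(\mathcal G)$.

**Remark 2.** The optimality of linear decisions follows the pattern of [8], [9]. A separate proof is needed because $z$ is minimized out after the decisions are made, and because $F^\star$ vanishes on constant data. The latter fact is the source of the affine hulls: an agent that has seen only one value must guess that value.

## IV. Distributed Synchronization in Real Time

By Theorem 1, it remains to estimate $\gamma_\theta(\mathcal G)$. Call $W$ an *averaging matrix* if
$$W=W^T,\qquad W\mathbf 1=\mathbf 1,\qquad\|W-\Pi\|\le\tfrac12.$$
Negative entries are allowed. Let $\tau$ be the least range of an averaging matrix.

**Theorem 2.** For every connected graph and $0<\theta\le1$,
$$1+\frac{\theta\tau}{15000}\le\gamma_\theta(\mathcal G)\le1+\frac43\theta\tau.$$

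*Proof.* Appendix A identifies $\gamma_\theta$ with the optimal ratio of the scalar agreement problem with $p_i(z)=z^2$ and $q_i(z)=\theta z^2$. The rule $y(k)=W^{\lfloor k/\tau\rfloor}a$, evaluated at $z=\bar a$, has ratio at most $1+\theta\tau\sum_{j\ge0}4^{-j}$. This is the upper bound.

Let $\gamma>\gamma_\theta$. By Step 1 of Appendix A, there are matrices $W_k$ of range $k$ and a vector $w$, with $W_k\mathbf 1=\mathbf 1$ and $w^T\mathbf 1=1$, such that
$$\theta\sum_{k\ge0}\|(W_k-\mathbf 1w^T)a\|^2\le(\gamma-1)\|a\|^2\quad\text{for all }a.$$
Put $\epsilon=1/50$, $t=\lceil(\gamma-1)/(\theta\epsilon^2)\rceil$ and $M=t^{-1}\sum_{k<t}W_k$. Then $M$ has range $t-1$ and fixes $\mathbf 1$. By convexity, $M=\mathbf 1w^T+E$ with $\|E\|\le\epsilon$.

Let $\nu=\|\mathbf 1w^T\|\ge1$ and $G=MM^T/\nu^2$. Since $(\mathbf 1w^T)(\mathbf 1w^T)^T=\nu^2\Pi$,
$$\|G-\Pi\|\le3\epsilon/\nu,\qquad\|I-M\|\le3\nu.$$
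The matrix $L=(I-G)(I-M)$ satisfies $L\mathbf 1=0$ and
$$\|L-(I-\Pi)\|=\|(\Pi-G)(I-M)-(I-\Pi)E\|\le10\epsilon=\tfrac15.$$
Thus $I-L^TL$ is symmetric, fixes $\mathbf 1$, and has eigenvalues in $[-0.44,0.36]$ on $\mathbf 1^\perp$. It is an averaging matrix of range $6(t-1)\le15000(\gamma-1)/\theta$. Letting $\gamma\downarrow\gamma_\theta$ completes the proof. ∎

Define the *expansion radius* $r$ as the least integer such that
$$|S^r|\ge\tfrac32|S|\quad\text{whenever }|S|\le N/2,\tag{9}$$
and put $V=\max_i|\mathcal B_i(r)|$. Clearly $1\le r\le D$ and $2\le V\le N$.

**Theorem 3.** For every connected graph and $0<\theta\le1$,
$$1+\frac{\theta r}9\le\gamma_\theta(\mathcal G)\le1+C\theta r\sqrt{\log V}.\tag{10}$$
If $\mathcal G$ has no complete minor of order $h$, then $\gamma_\theta(\mathcal G)\le1+C_h\theta r$, where $C_h$ depends only on $h$.

*Proof. Lower bound.* Choose $S$ with $s=|S|\le N/2$ and $|S^{r-1}|<3s/2$. Put $t=\lfloor(r-1)/2\rfloor$, and let $X$ be the indicator of $S^t$. For $k\le t$, one has $\mathcal A_i(k)=\{1\}$ if $i\in S$, and $\mathcal A_i(k)=\{0\}$ if $i\notin S^{2t}$. There are at least $N/4\ge s/2$ nodes of the second kind. For every $\zeta$ and $k\le t$, it follows that
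$$\sum_i\operatorname{dist}^2(\zeta,\mathcal A_i(k))\ge s(1-\zeta)^2+\tfrac s2\zeta^2\ge\tfrac s3.$$
The denominator of (7) is at most $3s/2$, and the first sum in the numerator is at least the denominator. Hence $\gamma_\theta-1\ge2\theta(t+1)/9\ge\theta r/9$.

*General upper bound.* The following is the case of the uniform distribution in [14, Theorem 1.4]. Suppose that a graph has maximum degree $\Delta$, and that every set $S$ of at most half the nodes has at least $\psi|S|$ outside neighbors, where $0<\psi\le1$. Then its edges and loops support a symmetric stochastic matrix whose second largest eigenvalue is at most $1-c\psi^2/\log(\Delta+1)$.

Apply this with $\psi=1/2$ to the graph that joins all pairs at distance at most $r$. It gives a symmetric stochastic $M$ of range $r$ with second eigenvalue at most $1-\delta$, where $\delta=\min\{1,c/(4\log V)\}$. For $m=\lceil\delta^{-1/2}\rceil$, put
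$$W=\mathcal T_m(M+\delta I)/\mathcal T_m(1+\delta).\tag{11}$$
The spectrum of $M+\delta I$ on $\mathbf 1^\perp$ lies in $[-1,1]$, and $\mathcal T_m(1+\delta)\ge1+m^2\delta\ge2$. So $W$ is an averaging matrix of range $mr$, and Theorem 2 applies.

*Excluded minor.* By [17], [18], there is $\beta_h\ge1$ with the following property. For every $\varrho\ge1$, the nodes admit a random partition into parts of $d$-diameter at most $\varrho$ that separates any $i,j$ with probability at most $\beta_hd(i,j)/\varrho$. Take $\varrho=\lceil3\beta_hr\rceil$. Let $M$ be the expectation of the projection that averages over each part. It is symmetric, stochastic, positive semidefinite and of range $\varrho$.

Fix $S$ with $0<|S|\le N/2$, and let $f=M\mathbf 1_S$. Then $0\le f_i\le1$, and $|f_i-f_j|\le1/3$ whenever $d(i,j)\le r$. Define $\phi$ by
$$\phi|S|=\sum_{i\notin S}f_i=\sum_{i\in S}(1-f_i).$$
The set $S_0=\{i\in S:f_i\ge2/3\}$ has at least $(1-3\phi)|S|$ nodes. Also $f\ge1/3$ on $S_0^r$, so $|S_0^r|\le(1+3\phi)|S|$. Now (9) gives $\phi\ge1/15$. The conductance of $M$, which is the minimum of $\phi$ over $S$, is thus at least $1/15$. The spectral gap is at least half the squared conductance [19], hence at least $1/450$. Therefore $M^{450}$ is an averaging matrix of range $450\varrho$, and Theorem 2 applies again. ∎

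The next theorem shows that the logarithmic factor in (10) is attained. Its proof is given in Appendix B.

**Theorem 4.** For all integers $s,\ell\ge1$, there is a connected graph such that, for every $0<\theta\le1$,
$$r\le3s,\qquad V\le se^{C\ell^2},\qquad\gamma_\theta(\mathcal G)\ge1+\theta s\ell/9.$$
In particular, $(\gamma_\theta-1)/(\theta r)$ is unbounded, and $\gamma_\theta-1\ge c\theta r\sqrt{\log V}$ on these graphs whenever $\ell^2\ge\log s$.

**Remark 3.** The upper bound in (10) combines [14] with classical Chebyshev acceleration. The tightness result of [14] does not give Theorem 4. It limits the spectral gap of nonnegative one-step weights, whereas a protocol may combine everything in a ball with arbitrary signed weights.

These results lead to the following design.

> **Algorithm 1: Real-Time Linear Quadratic Synchronization**
>
> Offline, choose an averaging matrix $W$ of least range $\tau$. For each candidate range, this is a semidefinite feasibility problem. Each agent $i$ then proceeds in parallel.
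>
> 1. Compute $a_i$ from (4), and set $y_i=a_i$.
> 2. For $\tau$ steps, apply $u_i=-K_i(x_i-T_iy_i)$ while relaying the current values $y_j$.
> 3. Replace $y_i$ by $\sum_jW_{ij}y_j$, and return to step 2.

In the setting of Theorem 1(b), Algorithm 1 synchronizes at the centralized optimum $\bar a$, and its worst-case relative excess cost is within an absolute constant of $\Gamma-1$. Choosing another synchronization state can therefore save only a constant factor. In the setting of Theorem 1(c), its ratio is at most $\kappa(1+4\tau/3)$.

## V. Examples

### A. Homogeneous Systems

The first example of [1] has
$$A_i=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B_i=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q_i=I_2,\qquad R_i=1,$$
with edges $(1,2)$ and $(1,3)$. Here $\mathcal Z$ is spanned by $[1,0]^T$, and $\theta=1/(P_1)_{11}\approx0.339$.

By convexity, it suffices to consider linear rules that treat the two leaves alike. At $k=1$, the center guesses $z$ and leaf $j$ guesses $(1-v)a_1+va_j$. By symmetry, the worst data are $(0,1,-1)$ or $(0,1,1)$. After $z$ is optimized, their ratios are
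$$1+\theta+\theta v^2\qquad\text{and}\qquad1+\theta+\frac{9\theta(1+\theta)}{3+5\theta}\Big(\frac23-v\Big)^2.$$
Balancing the two gives
$$\Gamma=1+\theta+4\theta\left(3+\sqrt{\frac{3+5\theta}{1+\theta}}\right)^{-2}\approx1.40.$$
For the second data vector, the best $z$ lies strictly between $v$ and $2/3$. Thus the optimal rule does not synchronize at the centralized optimum.

Table I lists larger networks of identical agents with $\mathcal Z\ne\{0\}$.

**Table I. The price on several topologies**

| Graph | Diameter | $(\Gamma-1)/\theta$ |
|---|---|---|
| Complete graph | $1$ | $1$ |
| Path | $N-1$ | $\Theta(N)$ |
| Square grid | $\Theta(\sqrt N)$ | $\Theta(\sqrt N)$ |
| Hypercube | $\log_2N$ | $\Theta(\sqrt{\log N})$ |
| Doubling tree | $\Theta(\log N)$ | $\Theta(1)$ |

The first three rows follow from (8) and (10), by testing (9) on one half of the path or grid. On the hypercube, each Hamming level has $O(N/\sqrt{\log N})$ nodes, so $r\ge c\sqrt{\log N}$. The matching upper bound is (11) applied to the simple random walk.

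The doubling tree is a path $1,\dots,m$ with $2^j-1$ leaves attached to node $j$. Call node $j$ together with its leaves block $j$. Suppose that $|S|\le N/2$ and that the last block meeting $S$ is $j$. If $j\le m-2$, then $S^4$ contains block $j+2$, which has more than $2|S|$ nodes. Otherwise, $S^4$ contains the last two blocks, which have at least $3N/4$ nodes. Hence $r\le4$, and the price is bounded by Theorem 3. In contrast, node $m$ has $N/2$ leaves, so every symmetric stochastic matrix of range one gives some leaf edge a weight at most $2/N$. Its spectral gap is then $O(1/N)$, and the resulting Chebyshev estimate is at least of order $\sqrt N$.

### B. Heterogeneous Systems

The heterogeneous example of [1] satisfies Assumption 1. Its third agent has eigenvalues $0.3$, $1.2$ and $0.4$, so $\mathcal Z=\{0\}$. Over an infinite horizon, the local regulators are therefore optimal without any communication.

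For scalar agents $x_i(k+1)=x_i(k)+\beta_iu_i(k)$ with $Q_i=R_i=1$ and $|\beta_i|\ge1$, one has $\mathcal Z=\mathbb R$ and
$$P_i=\tfrac12\Big(1+\sqrt{1+4/\beta_i^2}\Big)<1.62.$$
By Theorem 1(c), the price is within a factor $1.62$ of $\gamma_1(\mathcal G)$ on every graph, wherever the agents are placed.

## VI. Conclusions

The price of communicating in real time has been determined for infinite-horizon linear quadratic synchronization under Assumption 1. The answer is exact for identical agents, and holds up to a graph-independent factor for heterogeneous ones. When a common nonzero rest state exists, the price is governed by the expansion radius, up to a factor $\sqrt{\log V}$ that is necessary in general and absent on graphs excluding a fixed minor. The graphs of Theorem 4 have far more than $V$ nodes, so it is not claimed that $\sqrt{\log N}$ is the sharp factor in terms of $N$ alone. Finite horizons, noise and limited message sizes are not covered.

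## Appendix A. Proof of Theorem 1

Part (a) is immediate from Lemma 1. For the other parts, consider first the scalar agreement problem with $p_i(z)=z^2$ and $q_i(z)=\theta z^2$. In this problem $F^\star(a)=\sum_i(a_i-\bar a)^2$.

**Step 1: linear rules approach $\gamma_\theta$.** Take $y(k)=W_ka$ and $z=w^Ta$. Here $W_k$ has range $k$, $W_k\mathbf 1=\mathbf 1$, $w^T\mathbf 1=1$, and $W_k=\mathbf 1w^T$ for $k\ge D$. Then $F=a^T\Phi a$ for a symmetric matrix $\Phi$ with $\Phi\mathbf 1=0$. The worst ratio $F/F^\star$ equals
$$\max\{\operatorname{tr}(\Phi\Sigma):\ \Sigma\ge0,\ \Sigma\mathbf 1=0,\ \operatorname{tr}\Sigma=1\}.$$
The trace is convex in $(W_0,\dots,W_{D-1},w)$ and linear in $\Sigma$, which ranges over a compact convex set. By the minimax theorem [20], the infimum over these rules and the maximum over $\Sigma$ can be exchanged.

Write $\Sigma$ as the Gram matrix of points $X_i$ with $\bar X=0$ and $\sum_i\|X_i\|^2=1$. With $\zeta=\sum_jw_jX_j$,
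$$\operatorname{tr}(\Phi\Sigma)=\sum_i\|X_i-\zeta\|^2+\theta\sum_{k<D}\sum_i\Big\|\sum_j(W_k)_{ij}X_j-\zeta\Big\|^2.$$
Minimizing over the rows of the $W_k$ and over $w$ gives the numerator of (7). Thus, for every $\gamma>\gamma_\theta$, some linear rule satisfies $F(a,y,w^Ta)\le\gamma F^\star(a)$ for all $a$.

**Step 2: no rule does better.** Let a rule be $\gamma$-competitive. Fix a configuration $X$, translated so that the numerator of (7), cut at $k=D-1$, is minimized at $\zeta=0$.

Index the terms by $\alpha=(i,k)$ with $-1\le k<D$. For $k\ge0$, put $\mu_\alpha=\theta$, $y_\alpha=y_i(k)$ and $\mathcal B_\alpha=\mathcal B_i(k)$. For $k=-1$, put $\mu_\alpha=1$, $y_\alpha=a_i$ and $\mathcal B_\alpha=\{i\}$. Let $h_\alpha$ be the point nearest to the origin in the affine hull of $\{X_j:j\in\mathcal B_\alpha\}$. Orthogonality and stationarity in $\zeta$ give
$$\langle h_\alpha,X_j\rangle=\|h_\alpha\|^2\quad(j\in\mathcal B_\alpha),\qquad\sum_\alpha\mu_\alpha h_\alpha=0.\tag{12}$$

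Let $g$ be a standard Gaussian vector, and let $\xi$ be an independent centered Gaussian variable of variance $\sigma^2$. Set $a_j=\xi+\langle g,X_j\rangle$ and $\eta_\alpha=\langle g,h_\alpha\rangle$. For every $z$, the second identity in (12) gives
$$F(a,y,z)\ge\sum_\alpha\mu_\alpha\big[2(y_\alpha-z)\eta_\alpha-\eta_\alpha^2\big]=\sum_\alpha\mu_\alpha\big[2(y_\alpha-\xi)\eta_\alpha-\eta_\alpha^2\big].\tag{13}$$
The last expression does not depend on $z$, so it is at most $\gamma F^\star(a)$.

Keeping only two terms of $F$ shows that $(y_\alpha-a_i)^2\le(1+1/\theta)\gamma F^\star(a)$. Since $F^\star(a)$ does not involve $\xi$, the moment $\mathbb E(y_\alpha-\xi)^2$ is bounded uniformly in $\sigma$. By the first identity in (12), the Gaussian variable $\eta_\alpha-\|h_\alpha\|^2\xi/\sigma^2$ is uncorrelated with every $a_j$, $j\in\mathcal B_\alpha$. It is therefore independent of $y_\alpha$, and
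$$\mathbb E[(y_\alpha-\xi)\eta_\alpha]=\|h_\alpha\|^2\Big(1+\frac{\mathbb E[(y_\alpha-\xi)\xi]}{\sigma^2}\Big)=\|h_\alpha\|^2+O(1/\sigma).$$
Taking expectations of the last expression in (13) and letting $\sigma\to\infty$ yields
$$\gamma\sum_i\|X_i-\bar X\|^2\ge\sum_\alpha\mu_\alpha\|h_\alpha\|^2.$$
The right side is the numerator of (7). Hence $\gamma\ge\gamma_\theta$.

**Step 3: vector values.** For identical agents, choose coordinates on $\mathcal Z$ with $p_i(z)=\sum_lz_l^2$ and $q_i(z)=\sum_l\theta_lz_l^2$, where $\theta_1=\theta\ge\theta_l$. Using the rule of Step 1 in each coordinate gives $\Gamma\le\gamma_\theta$. Restricting the data to the first coordinate and discarding the other terms of $F$ gives $\Gamma\ge\gamma_\theta$. This proves (b).

The same argument shows that the agreement problem with $p_i=q_i=q_0$ has optimal ratio $\gamma_1$. In part (c), each of $F$ and $F^\star$ lies between its counterpart in that problem and $\kappa$ times that counterpart. This proves (c). ∎

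## Appendix B. Proof of Theorem 4

The construction uses Borell's reverse hypercontractive inequality in the following form.

**Lemma 2** ([21, Corollary 3.3]). Let $0<\delta<1$. Let $\omega$ be uniform on a finite cube $\{\pm1\}^I$, and let $\omega'$ be obtained by flipping each coordinate independently with probability $\delta/2$. For all nonnegative $f$ and $g$,
$$\mathbb E[f(\omega)g(\omega')]\ge(\mathbb Ef^\delta)^{1/\delta}(\mathbb Eg^\delta)^{1/\delta}.$$

The next lemma samples a sparse graph from a noisy cube. Sparsified noise graphs have been used for vertex expansion in [22], and the pruning in Step 3 is a standard argument [23]. The additional device is a mixture of noise rates, chosen so that entire balls lie in hyperplanes that avoid the origin.

**Lemma 3.** For every integer $t\ge1$ and every $\Lambda\ge1$, there are a connected graph $\mathcal H$ with $N_1$ nodes and degrees at most $\Delta=24\cdot12^{8t^2}$, and points $X_i$ with $\|X_i\|^2\le3$, such that:

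(i) $|S^1|\ge\min\{2|S|,3N_1/4\}$ for every node set $S$;

(ii) $\sum_i\operatorname{dist}^2(\zeta,\mathcal A_i(t))\ge N_1/3$ whenever $\|\zeta\|\le\Lambda$.

*Proof.* **Step 1: noise rates.** Put $\delta=1/(4t^2)$ and
$$\lambda_j=\tfrac12(1-\delta)\big(1+\cos(j\pi/t)\big),\qquad0\le j\le t.$$
Let $c_j$ be the value at $1$ of the $j$th Lagrange basis polynomial for these nodes. Then $\sum_jc_j\lambda_j^k=1$ for $0\le k\le t$, and $c_j$ has sign $(-1)^j$. The polynomial $\mathcal T_t(2\lambda/(1-\delta)-1)$ equals $(-1)^j$ at $\lambda_j$. Interpolating it, and using the convexity of $\operatorname{artanh}$ on $[0,1)$, gives
$$\sum_j|c_j|=\mathcal T_t\Big(\frac{1+\delta}{1-\delta}\Big)=\cosh\Big(2t\operatorname{artanh}\frac1{2t}\Big)\le\cosh\Big(2\operatorname{artanh}\frac12\Big)=\frac53.$$
Fix a small $\eta>0$. Repeating each node many times, and dividing its coefficient equally among the copies, gives a finite family $(\lambda_l,c_l)_{l\in I}$ with
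$$0\le\lambda_l\le1-\delta,\qquad|c_l|\le\eta,\qquad\sum_l|c_l|\le2,\qquad\sum_lc_l\lambda_l^k=1\quad(0\le k\le t).\tag{14}$$

On $\Omega=\{\pm1\}^I$, define $\Psi(\omega,\omega')=\prod_l(1+\lambda_l\omega_l\omega'_l)$. This is the density of a noise operation with coordinate correlations $\lambda_l$. It is the composition of the noise in Lemma 2 and a noise with correlations $\lambda_l/(1-\delta)$. The latter preserves means and the interval $[0,1]$. Since $f^\delta\ge f$ on that interval, Lemma 2 implies
$$|\Omega|^{-2}\sum_{\omega,\omega'}f(\omega)\Psi(\omega,\omega')g(\omega')\ge(\mathbb Ef\,\mathbb Eg)^{1/\delta}\qquad\text{for }f,g:\Omega\to[0,1].\tag{15}$$

**Step 2: a random graph.** Put $d_0=12^{2/\delta}=\Delta/24$, and let $N_0$ be large. Give $N_0$ nodes independent uniform types $\omega_i\in\Omega$. Given the types, join each pair independently with probability $d_0\Psi(\omega_i,\omega_j)/N_0$.

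For a node set $S$, let $f_S(\omega)$ be the number of its nodes of type $\omega$, multiplied by $|\Omega|/(2N_0)$. With probability tending to one, no type has more than $2N_0/|\Omega|$ nodes, so every $f_S$ takes values in $[0,1]$. If $S$ and $S'$ are disjoint and each has at least $N_0/6$ nodes, then $\mathbb Ef_S,\mathbb Ef_{S'}\ge1/12$. By (15), the conditional expected number of edges between them is at least
$$(d_0/N_0)(2N_0)^2\,12^{-2/\delta}=4N_0.$$
They have no edge between them with probability at most $e^{-4N_0}$, and there are at most $3^{N_0}$ such pairs. With probability tending to one, therefore,
$$\text{any two disjoint sets of at least }N_0/6\text{ nodes are joined by an edge.}\tag{16}$$

Next put $\varepsilon_{ij}=1-\sum_lc_l\omega_{il}\omega_{jl}$, so that $\varepsilon_{ii}=0$. Fix distinct nodes $i_0,\dots,i_k$ with $1\le k\le t$. They form a path with probability $(d_0/N_0)^k$. Conditionally on this event, their types form a Markov chain with transition density $\Psi$. The products $\omega_{i_0l}\omega_{i_kl}$ are then independent over $l$, with means $\lambda_l^k$. By (14), $\varepsilon_{i_0i_k}$ has conditional mean zero and variance at most $\sum_lc_l^2\le2\eta$.

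Let $\mathcal E$ be the sum of $\varepsilon_{ij}^2$ over ordered pairs at distance at most $t$. Summing over paths gives $\mathbb E\mathcal E\le2td_0^t\eta N_0$. The expected sum of the degrees is at most $d_0N_0$. By Markov's inequality, with probability at least $1/2$,
$$\mathcal E\le8td_0^t\eta N_0,\qquad\sum_i\deg i\le4d_0N_0.\tag{17}$$
Fix an outcome satisfying (16), (17) and the bound on the type counts.

**Step 3: pruning.** Delete the nodes of degree greater than $\Delta$. At least $5N_0/6$ nodes remain. In the remaining graph, choose a largest set $Y$ that has at most $N_0/3$ nodes and at most $|Y|$ outside neighbors. The empty set is allowed. At least $N_0/6$ remaining nodes are neither in $Y$ nor adjacent to it, so (16) gives $|Y|<N_0/6$. Delete $Y$ to obtain $\mathcal H$, which has $N_1\ge2N_0/3$ nodes.

Let $S$ be a nonempty set in $\mathcal H$. If $|S|<N_0/6$, then $|S^1|>2|S|$, since otherwise $Y\cup S$ would contradict the choice of $Y$. If $|S|\ge N_0/6$, then (16) leaves fewer than $N_0/6\le N_1/4$ nodes outside $S^1$. This proves (i). Applying (i) to components shows that $\mathcal H$ is connected.

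**Step 4: the points.** From now on, balls and sums over nodes refer to $\mathcal H$. Let $e_i$ be the standard basis of $\mathbb R^{N_1}$. In $\mathbb R^I\times\mathbb R^{N_1}$, define
$$X_i=\Big(\big(\sqrt{|c_l|}\,\omega_{il}\big)_l,\ e_i\Big),\qquad h_i=\Big(\big(\operatorname{sgn}(c_l)\sqrt{|c_l|}\,\omega_{il}\big)_l,\ \sum_{j\in\mathcal B_i(t)}\varepsilon_{ij}e_j\Big).$$
Then $\|X_i\|^2\le3$, and $\langle h_i,X_j\rangle=1$ for every $j\in\mathcal B_i(t)$. The same identity holds on all of $\mathcal A_i(t)$, so
$$\|h_i\|\operatorname{dist}(\zeta,\mathcal A_i(t))\ge1-\langle h_i,\zeta\rangle.\tag{18}$$

Deleting nodes does not shorten distances, and hence $\sum_i\|h_i\|^2\le2N_1+\mathcal E$. Let $f$ be the function $f_S$ for the whole node set of $\mathcal H$. Bessel's inequality on $\Omega$ gives
$$\sum_l|c_l|\Big(\sum_i\omega_{il}\Big)^2\le4\eta N_0^2\sum_l\big(\mathbb E[f(\omega)\omega_l]\big)^2\le9\eta N_1^2.$$
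It follows that $\|\sum_ih_i\|\le3\sqrt\eta\,N_1+\sqrt{N_1\mathcal E}$. By (17),
$$\sum_i\|h_i\|^2\le(2+O(\eta))N_1,\qquad\Big\|\sum_ih_i\Big\|\le O(\sqrt\eta)N_1,$$
with constants depending only on $t$. For $\|\zeta\|\le\Lambda$ and small $\eta$, summing (18) and applying the Cauchy–Schwarz inequality yields
$$\sum_i\operatorname{dist}^2(\zeta,\mathcal A_i(t))\ge\frac{(1-O(\Lambda\sqrt\eta))^2}{2+O(\eta)}\,N_1.$$
Choosing $\eta$ sufficiently small in terms of $t$ and $\Lambda$ proves (ii). ∎

*Proof of Theorem 4.* Apply Lemma 3 with $t=\ell+2$ and $\Lambda=\sqrt3\,(1+\sqrt{1+s\ell})$. Replace each edge of $\mathcal H$ by a path of length $s$, and assign the interior nodes of that path to one of its endpoints. Each original node is assigned to itself, and so receives at most $1+\Delta(s-1)\le\Delta s$ nodes. Attach leaves to it, assigned to it, until it has exactly $\Delta s$.

Call the resulting graph $\mathcal G$ and the assignment $\pi$. Then $N=\Delta sN_1$ and $d(v,\pi v)\le s$ for every node $v$. Distances between original nodes are $s$ times their distances in $\mathcal H$.

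If $|S|\le N/2$, then $S^{3s}$ contains every node assigned to $\pi(S)$ or to an $\mathcal H$-neighbor of $\pi(S)$. By (i),
$$|S^{3s}|\ge\min\{2|S|,3N/4\}\ge\tfrac32|S|,$$
so $r\le3s$. A ball of radius $3s$ is mapped by $\pi$ into a ball of radius $5$ in $\mathcal H$. Hence $V\le s(\Delta+1)^6\le se^{C\ell^2}$.

Place each node $v$ at $X_{\pi v}$. The denominator of (7) is then at most $3N$. For $k\le s\ell$, the set $\pi(\mathcal B_v(k))$ lies in the ball of radius $t$ about $\pi v$ in $\mathcal H$. If $\|\zeta\|\le\Lambda$, then (ii) gives
$$\sum_v\operatorname{dist}^2(\zeta,\mathcal A_v(k))\ge N/3$$
for each such $k$. The expression minimized in (7) therefore exceeds the denominator by at least $\theta s\ell N/3$. If $\|\zeta\|>\Lambda$, its first sum alone is at least $3N(1+s\ell)$. In both cases the ratio is at least $1+\theta s\ell/9$. ∎
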